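# Online Prediction with Output Privacy: Tight Leakage Bounds for Oblivious Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that follows expert advice reveals something about the experts' losses through its own choices, whatever cryptography it uses. We determine how much must be revealed. Consider $N\ge2$ experts, $T$ rounds and losses in $[0,1]$. Suppose that expected regret at most $R$ is required against oblivious environments, where $\sqrt{T\ln N}\le R\le T/640$, and put $\lambda=\ln(T/R)$. We prove that the least possible leakage of the whole sequence of chosen experts is

$$\Theta\big(\lambda\ln N\,(\ln N+\lambda^2)\big),$$

both in maximal leakage and in worst-case mutual information. Moreover, the regret bound of exponential weighting is attained, up to an additive 1, with leakage polylogarithmic in $N$ and $T$. The leakage bound holds under any dependence among the losses, and also under adaptive probing. If near-optimal regret is required against adaptive environments, polynomial leakage is unavoidable. Our learner comes from a minimax argument, and we do not claim that it is computationally efficient.

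## 1. Introduction

In online prediction with expert advice, a learner chooses one of $N$ experts in each round and suffers that expert's loss. Its regret is its total loss minus that of the best expert.

Sakuma and Arai (2010) studied this problem when the losses are confidential. They reduced exponential weighting to a secure sampling task, *oblivious roulette*, so that the computation discloses only its output. They left two matters open. One is output privacy, that is, the amount of information carried by the output itself. The other is repeated games with private payoff matrices. Both arise whenever the chosen expert can be observed, as in the following examples.

**Choice of a supplier.** Each day, a firm orders from one of $N$ suppliers. Its costs are confidential, but competitors can see where each order goes. How much must years of good purchasing decisions tell them about these costs?

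**Repeated game.** A player with a private payoff matrix chooses a row in each round. The opponent sees the row, and may select its columns in order to probe the matrix. Can the player learn while limiting what any such probing reveals?

In both examples, one secret can influence every round. We therefore measure the total information that the choices carry about the entire loss sequence.

One might expect this quantity to be polynomial in $T$. A learner with regret $O(\sqrt T)$ must sometimes change its expert $\Omega(\sqrt T)$ times, and each change appears to say something about the losses. We show that nearly all of these changes can be made almost uninformative, and we find the exact order of what remains.

*Table 1.* Regret and leakage. The last row assumes $\sqrt{T\ln N}\le R\le T/640$, with $\lambda=\ln(T/R)$.

| online procedure | regret holds against | expected regret | leakage |
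|---|---|---|---|
| exponential weighting, fresh samples | adaptive | $\sqrt{(T/2)\ln N}$ | $\Omega(\min\{\sqrt T,\,T/\ln N\})$ (Theorem 4) |
| switching budget (Altschuler & Talwar, 2018) | oblivious | $O(\sqrt{T\ln N})$ | $O(\sqrt{T\ln N}\,\ln(NT))$ |
| proposal (Theorem 1) | oblivious | $\sqrt{(T/2)\ln N}+1$ | $O(\ln N\ln T\,(\ln N+\ln^2T))$ |
| any learner (Theorem 2) | oblivious | $R$ | $\Omega(\lambda\ln N\,(\ln N+\lambda^2))$ |

### 1.1. Related Work

Lazy learners attain optimal regret against oblivious environments with $O(\sqrt{T\ln N})$ switches (Kalai & Vempala, 2005; Geulen et al., 2010; Altschuler & Talwar, 2018). Counting their possible outputs gives the second row of Table 1. This number of switches is optimal, so fewer switches cannot give our result.

Differentially private prediction protects the loss vector of a single round. Asi et al. (2023) separate oblivious from adaptive environments in that model. A recent preprint (*A Few Experts Suffice*, 2026) gives an $\varepsilon$-differentially private learner with regret $\tilde O(\sqrt T+1/\varepsilon)$ against oblivious environments. Group privacy bounds its total leakage by $\varepsilon T$, which is about $\sqrt T$ at near-optimal regret. Better information bounds follow from differential privacy when the rounds are independent (Dwork et al., 2015), but a fixed payoff matrix violates this assumption. Our guarantee is incomparable with differential privacy: it limits the total disclosure and does not protect each individual round.

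Bassily et al. (2018) study learners that use little information in the batch setting. Brown et al. (2023) study how quickly an opponent can learn a Stackelberg strategy from a no-regret player. We know of no earlier subpolynomial bound on total leakage, under arbitrary dependence, at near-optimal regret.

Several of our ingredients are known. The minimax use of posterior sampling follows Russo and Van Roy (2016) and Bubeck et al. (2015). We also use lazy resampling as in the works above, the dyadic decomposition of private counting (Dwork et al., 2010; Chan et al., 2011), and the sampling of one dyadic level (Erlingsson et al., 2019). One lower bound combines a fingerprinting-style correlation argument (Bun et al., 2014) with the Hilbert matrix test for triangular matrices (Kwapień & Pełczyński, 1970).

### 1.2. Our Contribution

We formulate online prediction with bounded leakage and reduce it to a roulette problem in which the wheel changes as a martingale (Section 3). We then construct a roulette whose spins have exactly the prescribed distributions, yet jointly reveal little (Section 5). This gives the third row of Table 1.

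Next, we prove matching lower bounds, which determine the optimal leakage up to universal constants throughout the range stated in the abstract (Section 6). Finally, we show that the regret guarantee cannot be extended to adaptive environments.

## 2. Preliminaries

Let $N,T\ge2$. Rounds are numbered $t=0,\dots,T-1$. In round $t$, the learner chooses $i_t\in[N]$ and then receives $\ell_t\in[0,1]^N$. Write $\boldsymbol i=(i_t)$ and $\ell=(\ell_t)$.

A *learner* $\mathsf H$ is a family of distributions $P_\ell$ on $[N]^T$ that is *causal*: the law of $(i_0,\dots,i_t)$ depends only on $\ell_0,\dots,\ell_{t-1}$. Any such family can be run online by sequential conditional sampling. Its regret against *oblivious* environments is

$$R_{\mathsf H}=\sup_\ell\Big(\mathbb E\sum_t\ell_t(i_t)-\min_i\sum_t\ell_t(i)\Big).$$

An *adaptive* environment may choose $\ell_t$ as a function of $i_0,\dots,i_{t-1}$. Regret $R$ against adaptive environments means that $\mathbb E\sum_t(\ell_t(i_t)-\ell_t(i))\le R$ for every such environment and every $i$. Exponential weighting with a fresh sample in each round achieves $\sqrt{(T/2)\ln N}$ in both senses (Cesa-Bianchi & Lugosi, 2006).

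Information is measured in nats, and $\mathrm{TV}$ denotes total variation distance. All implicit constants are universal.

## 3. Output Privacy in Online Prediction

### 3.1. Leakage

**Definition 1.** *(Leakage) For a learner $\mathsf H$, let*

$$\mathrm{Leak}(\mathsf H)=\ln\sum_{\boldsymbol i}\sup_\ell P_\ell(\boldsymbol i),\qquad \mathrm{Info}(\mathsf H)=\sup I(\ell;\boldsymbol i),$$

*where the last supremum is over all distributions of oblivious loss sequences.*

The first quantity is the maximal leakage of Issa et al. (2020). Observe that $\mathrm{Leak}(\mathsf H)\le L$ if and only if a single distribution $Q$ satisfies

$$P_\ell(\boldsymbol i)\le e^LQ(\boldsymbol i)\quad\text{for all }\ell,\boldsymbol i. \tag{1}$$

This condition also protects against adaptive probing.

**Lemma 1.** *Let $A$ be a secret and let $W$ be known to an observer, with $(A,W)$ independent of the learner's coins. Let each $\ell_t$ be any function of $(A,W,i_0,\dots,i_{t-1})$. If (1) holds, the law of $\boldsymbol i$ given $(A,W)$ is at most $e^LQ$. Consequently $I(A;\boldsymbol i\mid W)\le L$, and seeing $\boldsymbol i$ multiplies the observer's best probability of guessing any function of $A$ by at most $e^L$.*

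*Proof.* Fix $(A,W)$. By causality, a sequence $\boldsymbol i$ has probability $P_\ell(\boldsymbol i)$, where $\ell$ is the loss sequence generated along $\boldsymbol i$. This is at most $e^LQ(\boldsymbol i)$. So the conditional law has divergence at most $L$ from $Q$, which bounds the mutual information. A guessing rule retains at least an $e^{-L}$ fraction of its success probability when $\boldsymbol i$ is replaced by an independent sample from $Q$. □

In particular, $\mathrm{Info}\le\mathrm{Leak}$. We prove upper bounds for Leak and matching lower bounds for Info.

**Statement 1.** *(Online prediction with output privacy) Given $N,T,R$, find the least leakage of a learner with $R_{\mathsf H}\le R$.*

### 3.2. Our Approach

Against an oblivious environment, regret depends only on the marginal law of each $i_t$. Leakage depends on the joint law. We may therefore couple the spins of the roulette across rounds in any causal way.

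For fixed $Q$, condition (1) is linear in the learner. By the minimax theorem, it suffices to handle a known prior on the losses, provided that $Q$ does not depend on the prior. The posterior distribution of the best expert is then a good wheel, and it is a martingale.

**Statement 2.** *(Martingale roulette) Probability vectors $q_0,q_1,\dots$ on $[N]$ arrive online and form a martingale. Output $i_t$ with law $q_t$, keeping the joint law of the outputs close to one fixed distribution $Q$.*

A martingale can travel a long distance, but the sum of its squared increments is small. Correspondingly, biasing a fair coin by $\theta$ changes its mean by $\theta$ and reveals only about $\theta^2$ nats. We first reduce the wheel to two candidates and one biased coin. We then express the small movements of the bias through nearly fair tosses.

## 4. Probabilistic Tools

The three lemmas in this section are standard.

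**Lemma 2.** *Let $X_1,X_2,\dots$ be a finite sequence adapted to $(\mathcal F_t)$. Suppose that $0\le X_u\le C$ and $\mathbb E[\sum_{u>t}X_u\mid\mathcal F_t]\le C$ for all $t\ge0$. Then $\Pr[\sum_uX_u>3Ck]\le2^{-k}$ for each integer $k\ge1$.*

*Proof.* The case $k=1$ is Markov's inequality. When the partial sum first exceeds $3Ck$, it is at most $3Ck+C$. The conditional probability of gaining a further $2C$ is at most $1/2$. □

The Donsker–Varadhan inequality states that, for a bounded function $f$,

$$I(U;W)\ge\mathbb Ef(U,W)-\ln\mathbb Ee^{f(U',W)}, \tag{2}$$

where $U'$ is a copy of $U$ independent of $W$.

**Lemma 3.** *Let $\sigma$ be a vector of independent uniform signs, and let $v(W)$ satisfy $\|v(W)\|_2^2\le B$. Then $I(\sigma;W)\ge(\mathbb E\langle v(W),\sigma\rangle)^2/(2B)$.*

*Proof.* Apply (2) to $f=\eta\langle v,\sigma\rangle$. The logarithmic term is at most $\eta^2B/2$. Optimize over $\eta$. □

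**Lemma 4.** *(Russo & Van Roy, 2016) Let $\ell$ be random, let $i^*$ be a best expert for $\ell$, and let $q_t$ be the law of $i^*$ given $\ell_0,\dots,\ell_{t-1}$. Then*

$$\mathbb E\sum_t\big(\langle q_t,\ell_t\rangle-\ell_t(i^*)\big)\le\sqrt{(T/2)\ln N}.$$

*Proof.* The left side equals $\sum_t\mathbb E\langle q_t-q_{t+1},\ell_t\rangle$, which is at most $\sum_t\mathbb E\,\mathrm{TV}(q_t,q_{t+1})$. Also $\sum_t\mathbb E\,\mathrm{KL}(q_{t+1}\|q_t)=I(i^*;\ell)\le\ln N$. Apply Pinsker's inequality and Cauchy–Schwarz. □

## 5. Online Prediction with Small Leakage

Throughout this section, $\ell$ is drawn from a prior on $\{0,1\}^{N\times T}$, and $q_t$ is as in Lemma 4. Put

$$\gamma=1/9,\qquad h=1+\ln N,\qquad J=\lceil\log_2T\rceil.$$

### 5.1. Roulette with Two Candidates

The protocol in Fig. 1 keeps a rough copy $r_t$ of the wheel and two samples from that copy. A scalar $s_t$ records the correction needed to recover $q_t$.

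> **Candidate selection**
>
> 1. Set $r_0=q_0$. For $t\ge1$ and each $i$, keep $r_t(i)=r_{t-1}(i)$ if $|q_t(i)-r_{t-1}(i)|\le\gamma r_{t-1}(i)$. Otherwise *reset* $r_t(i)=q_t(i)$.
> 2. Let $Z_t=\|r_t\|_1$ and $\rho_t(i)=q_t(i)/r_t(i)-1$, with $\rho_t(i)=0$ if $r_t(i)=0$.
> 3. Draw $I_0$ from $r_0$. For $t\ge1$, let $\bar r=\max(r_{t-1},r_t)$ coordinatewise. Start from $I=I_{t-1}$ and obtain $I_t$ as follows.
>    - (a) With probability $1-Z_{t-1}/\|\bar r\|_1$, *redraw* $I$ proportionally to $\bar r-r_{t-1}$.
>    - (b) Then, with probability $1-r_t(I)/\bar r(I)$, *redraw* $I$ from $r_t/Z_t$.
> 4. Maintain $I'_t$ in the same way, with independent coins.
> 5. Set $x_t=\rho_t(I_t)$, $x'_t=\rho_t(I'_t)$ and $s_t=Z_t(x_t-x'_t)$.

*Figure 1.* Candidate selection

We always have $(1-\gamma)r_t\le q_t\le(1+\gamma)r_t$. Hence

$$|\rho_t(i)|\le\gamma,\qquad 9/10\le Z_t\le9/8,\qquad |s_t|\le1/4.$$

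**Lemma 5.** *Let $c_t\in\{\pm1\}$ have conditional mean $s_t$ given $\ell$ and the candidates. Output $i_t=I_t$ if $c_t=1$, and $i_t=I'_t$ otherwise. Then, given $\ell$, the output $i_t$ has law $q_t$.*

*Proof.* Fix $\ell$. If $I_{t-1}$ has law $r_{t-1}/Z_{t-1}$, then after step 3(a) the law of $I$ is proportional to $\bar r$. Step 3(b) is rejection sampling, so $I_t$ has law $r_t/Z_t$. By induction this holds for all $t$. In particular, $\mathbb Ex_t=1/Z_t-1$. The two candidates are independent, so

$$\Pr[i_t=i]=\frac{r_t(i)}{Z_t}\Big(1+Z_t\big(\rho_t(i)-\tfrac1{Z_t}+1\big)\Big)=r_t(i)(1+\rho_t(i))=q_t(i).\qquad\square$$

Let $\mathcal F_t$ be generated by $\ell_0,\dots,\ell_{t-1}$, the coins of Fig. 1 through round $t$, and the independent *mode* drawn at the start of Fig. 2 below. Since all coins are independent of $\ell$, the sequence $(q_t)$ is a martingale for this filtration.

A *checkpoint set* is a random set $\mathcal C$ of rounds such that $0\in\mathcal C$ and $\{u\in\mathcal C\}\in\mathcal F_u$. For a process $z$, let $V_{\mathcal C}(z)$ be the sum of $(z_{u'}-z_u)^2$ over consecutive checkpoints $u<u'$. Each term is *accrued* in round $u'$.

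**Lemma 6.** *For every $t$, each of the following has conditional expectation at most $44h$ given $\mathcal F_t$:*

*(i) the movement $\sum_{u>t}\|r_u-r_{u-1}\|_1$;*

*(ii) the number of redraws of $I$ after round $t$;*

*(iii) for any checkpoint set $\mathcal C$, the part of $V_{\mathcal C}(x)$ accrued after round $t$.*

*Proof.* (i) Let $\Phi_u=\sum_iq_u(i)\ln r_u(i)-Z_u$, with $0\ln0=0$. Since $|\ln(1+\rho_u(i))|\le1/8$, the potential $\Phi_u$ lies in a fixed interval of length at most $h$. A coordinate with $r_{u-1}(i)=0$ has $q_{u-1}(i)=0$ and stays zero, so we omit it. Then

$$\Phi_u-\Phi_{u-1}=\sum_i(q_u(i)-q_{u-1}(i))\ln r_{u-1}(i)+\sum_{i\text{ reset}}r_{u-1}(i)\,g\Big(\frac{r_u(i)}{r_{u-1}(i)}-1\Big),$$

where $g(y)=(1+y)\ln(1+y)-y\ge y^2/(2+|y|)$ for $y\ge-1$.

The first sum has conditional mean zero. At a reset we have $|y|>1/9$, so $g(y)\ge|y|/19$. The second sum is therefore at least $\|r_u-r_{u-1}\|_1/19$. Telescoping proves (i) with the sharper bound $19h$.

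(ii) Condition on all of $\ell$, so that $(I_u)$ is a Markov chain. Put $S=\frac{10}9\sum_{u>t}\|r_u-r_{u-1}\|_1$. Call the chain *balanced* if it starts in some round $t'\ge t$ from the law $r_{t'}/Z_{t'}$. A balanced chain is redrawn in round $u$ with probability $\|r_u-r_{u-1}\|_1/\|\bar r\|_1$. It thus makes at most $S$ redraws in expectation.

Now start from an arbitrary value of $I_t$ and consider the first redraw. If it is of type (b), the chain is balanced from then on. This case contributes at most $S$ further redraws in expectation.

For type (a), let $\alpha_u$ be the probability that the first success of the coins in step 3(a) after round $t$ occurs in round $u$. Let $f_u$ be the expected number of later redraws following a success in round $u$. Neither quantity depends on the starting state. (Step 3(b) never acts immediately after such a success.) This case contributes at most $\sum_u\alpha_uf_u$. That sum also counts some of the redraws of the balanced chain started in round $t$, so it is at most $S$.

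The total is at most $1+2S$. Averaging over $\ell$ given $\mathcal F_t$ yields at most $1+\frac{20}9\cdot19h\le44h$.

(iii) We first show that $x$ can drift upward only at the rate of the redraws. Put $i=I_{u-1}$ and

$$\tilde x_u=\frac{q_u(i)}{r_{u-1}(i)}-1,\qquad D_u=\Big(1-\frac{r_u(i)}{r_{u-1}(i)}\Big)_+.$$

Then $\mathbb E[\tilde x_u\mid\mathcal F_{u-1}]=x_{u-1}$. Without a redraw, $x_u-\tilde x_u$ is zero if $i$ is not reset, negative if $i$ is reset upward, and equal to $D_u$ if $i$ is reset downward. With a redraw, it is at most $D_u+2\gamma$. Given $\mathcal F_{u-1}$ and $q_u$, a redraw has probability at least $D_u$. Hence

$$\mathbb E[x_u-x_{u-1}\mid\mathcal F_{u-1}]\le2\Pr[\text{redraw in round }u\mid\mathcal F_{u-1}]. \tag{3}$$

Let $y_u$ be the value of $x$ at the last checkpoint not later than $u$. Set

$$M_u=(\gamma-x_u)^2-(x_u-y_u)^2,$$

so that $|M_u|\le4\gamma^2$. For fixed $y$, this expression is affine in $x$ with slope $-2(\gamma-y)$. Therefore the amount accrued in round $u$, which is zero if $u\notin\mathcal C$, equals

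$$M_u-M_{u-1}+2(\gamma-y_{u-1})(x_u-x_{u-1}).$$

The coefficient $2(\gamma-y_{u-1})$ is $\mathcal F_{u-1}$-measurable and lies in $[0,4\gamma]$. Summing over $u>t$ and using (3) and (ii), we obtain the bound $8\gamma^2+8\gamma\cdot44h\le44h$. □

### 5.2. A Coin with Small Leakage

A fresh toss of $c_t$ in each round would let an observer follow $s_t$ closely. The protocol in Fig. 2 instead splits $s_t$ into $J+1$ components and plays only one of them, amplified. Write $[t]_j=2^j\lfloor t/2^j\rfloor$.

> **Coin**
>
> 1. Set the *anchor* $a_0=s_0$. For $t\ge1$, keep $a_t=a_{t-1}$ if $|s_t-a_{t-1}|\le1/(4J)$, and otherwise set $a_t=s_t$. Let $e_t=s_t-a_t$.
> 2. Before round 0, draw a *mode*. It is *lazy* with probability $1/2$, and is each $j\in\{0,\dots,J-1\}$ with probability $1/(2J)$.
> 3. In the lazy mode, toss $c_0$ with mean $2a_0$. When the anchor rises by $d$, flip a $-1$ to $+1$ with probability $d/(\frac12-a_{t-1})$. When it falls by $d$, flip a $+1$ to $-1$ with probability $d/(\frac12+a_{t-1})$. Otherwise keep the coin.
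> 4. In mode $j$, if $2^j$ divides $t$, toss $c_t$ afresh with mean $\theta_t=2J(e_{[t]_j}-e_{[t]_{j+1}})$. Otherwise keep the coin.

*Figure 2.* The coin

Since $|e_t|\le1/(4J)$, we have $|\theta_t|\le1$. Since $|a_t|\le1/4$, a lazy flip has probability at most $4|a_t-a_{t-1}|$.

**Lemma 7.** *Given $\ell$ and the candidates, $c_t$ has mean $s_t$.*

*Proof.* In the lazy mode, $\Pr[c_t=1]=\frac12+a_t$ by induction. Averaging over the modes gives the mean $a_t+\sum_{j<J}(e_{[t]_j}-e_{[t]_{j+1}})$. This equals $a_t+e_t$, because $[t]_J=0$ and $e_0=0$. □

The *record* of a run consists of the mode and the triples $(I_t,I'_t,c_t)$. It determines $\boldsymbol i$. Define a reference law $Q_0$ on records as follows.

- The mode has the same law as in Fig. 2.
- The pair of candidates starts uniform on $[N]^2$. In each later round, it is redrawn uniformly with probability $1/T$.
- In the lazy mode, the coin starts fair and flips with probability $1/T$ in each later round.
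- In mode $j$, the coin is tossed fairly at multiples of $2^j$.

This law depends only on $N$ and $T$. Let $\Lambda_t$ be the probability, given $\ell$, of the record through round $t$, divided by its probability under $Q_0$.

**Lemma 8.** *For $0<\delta\le1/2$ there is $L_0=O(\ln N\,\ln(1/\delta)\,(\ln N+\ln^2T))$, independent of the prior, such that $\Pr[\max_t\Lambda_t>e^{L_0}]\le\delta$.*

*Proof.* We use two checkpoint sets. The first consists of round 0 and the rounds in which the anchor moves. The second consists of the multiples of $2^j$ in mode $j$, and is $\{0\}$ in the lazy mode.

Consider seven sums: the movement of $r$, the numbers of redraws of $I$ and of $I'$, and $V_{\mathcal C}(x)$ and $V_{\mathcal C}(x')$ for both checkpoint sets. Each has terms at most $9/4$. By Lemmas 2 and 6, with probability at least $1-\delta/2$ all seven are at most

$$B=132h\lceil\log_2(14/\delta)\rceil.$$

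This event depends only on $\ell$, the mode and the coins of Fig. 1. Condition on these, and assume that the event holds.

For differences $\Delta$ between any two rounds, we have $(\Delta s)^2\le4(\Delta x)^2+4(\Delta x')^2+|\Delta Z|$. Thus $V_{\mathcal C}(s)\le9B$ for both sets. Each move of the anchor exceeds $1/(4J)$. It follows that the anchor moves at most $144J^2B$ times, and that $\sum_t|a_t-a_{t-1}|\le36JB$.

The ratio $\Lambda_t$ is the product of a factor for the candidates and a factor for the coin. We bound them for all $t$ simultaneously.

*Candidates.* The pair changes at most $2B$ times. Bound each true transition probability by 1 and use $(1-1/T)^{T-1}\ge1/e$. The factor is at most $e\,(TN^2)^{2B+1}$.

*Lazy coin.* Let $F$ be the number of flips. Then

$$\mathbb E\,2^F\le\exp\Big(4\sum_t|a_t-a_{t-1}|\Big)\le e^{144JB}.$$

So $F=O(JB)$ except with probability $\delta/2$. The factor is at most $2e\,T^F=e^{O(J^2B)}$.

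*Coin in mode $j$.* The first toss is fair. Consider a later toss, in round $t$. If the anchor did not move in $(t-2^j,t]$, then $\theta_t^2\le4J^2(s_t-s_{t-2^j})^2$. Otherwise $\theta_t^2\le1$. Summing over the tosses gives $\sum\theta_t^2\le180J^2B$.

The factor is a partial product of the terms $1+\theta_tc_t$. These are independent and have means $1+\theta_t^2$. By the maximal inequality for nonnegative martingales, all partial products are at most $(2/\delta)e^{180J^2B}$, except with probability $\delta/2$.

Altogether, $\max_t\ln\Lambda_t=O(B(J^2+\ln N))$ with probability at least $1-\delta$. □

### 5.3. From the Roulette to a Learner

**Theorem 1.** *For all $N,T\ge2$ and $0<\delta\le1/2$, there is a learner $\mathsf H$ whose regret against oblivious environments and whose leakage satisfy*

$$R_{\mathsf H}\le\sqrt{(T/2)\ln N}+\delta T,\qquad \mathrm{Leak}(\mathsf H)=O\big(\ln N\,\ln(1/\delta)\,(\ln N+\ln^2T)\big).$$

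*Proof.* Fix a prior and run Figs. 1 and 2 with one modification. As soon as $\Lambda_t>e^{L_0}$, or the observed losses have prior probability zero, generate the rest of the record from the conditional law under $Q_0$.

One round multiplies the likelihood ratio by at most $T^2N^2$, and the ratio is constant after the switch. Let $Q$ be the law of $\boldsymbol i$ under $Q_0$, and let $L=L_0+2\ln(TN)$. The modified learner satisfies (1) for **every** binary $\ell$.

By Lemmas 4, 5 and 7, the unmodified learner has average regret at most $\sqrt{(T/2)\ln N}$ under the prior. By Lemma 8, the modification adds at most $\delta T$.

The causal families indexed by binary $\ell$ that satisfy (1), with this $Q$ and $L$, form a compact convex polytope. The polytope does not depend on the prior, and the regret on each $\ell$ is affine on it. We have shown that every prior has a good response in the polytope. By the minimax theorem, one member has regret at most $\sqrt{(T/2)\ln N}+\delta T$ on all binary sequences.

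For losses in $[0,1]$, give this learner independent Bernoulli variables with means $\ell_t(i)$. By causality, the expected regret against each fixed expert is unchanged. Condition (1) is preserved under mixtures. □

Taking $\delta=1/T$ gives the third row of Table 1.

**Remark 1.** The learner solves a finite linear program of exponential size. Theorem 1 concerns information and expected regret. It gives no bound on running time or on the tails of the regret.

**Application to Examples.** In the repeated game, let $A$ be the payoff matrix, and let $W$ contain the opponent's prior knowledge and coins. By Lemma 1, every opponent, however adaptive, learns $O(\ln N\ln T(\ln N+\ln^2T))$ nats about $A$ from the rows played. This holds for any number of columns. The regret guarantee applies when the opponent's columns do not depend on those rows. The supplier example is the same, with $A$ the table of costs. If a chosen expert also publishes a confidential prediction, the content of that prediction is a separate disclosure, which the theorem does not cover.

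## 6. Lower Bounds and Discussion

### 6.1. Every Learner Must Track Martingales

Assume $\sqrt{T\ln N}\le R\le T/640$, which implies $R\ge1$. Put

$$K=\big\lfloor\log_8\big(T/(80R)\big)\big\rfloor.$$

Then $K\ge1$ and $K=\Theta(\lambda)$.

Let $\nu_1,\dots,\nu_n$ be a martingale of probability vectors with mean $\nu_0$, where $Kn\le T$. Take $K$ independent copies $(\nu_{k,s})$. Divide the rounds into $K$ epochs, each consisting of $n$ blocks of length $b=\lfloor T/(Kn)\rfloor\ge T/(2Kn)$. Leftover rounds have zero loss. For a round $t$ in block $(k,s)$, define the *target* $\tau_t=(\nu_0+\nu_{k,s})/2$.

**Lemma 9.** *If $R_{\mathsf H}\le R$, there is an oblivious loss sequence $\ell$, determined by the copies, such that the laws $p_t$ of $i_t$ given $\ell$ satisfy*

$$\sum_t\mathbb E\,\mathrm{TV}(p_t,\tau_t)\le2^{K-1}R,$$

*where the sum is over the rounds in the blocks.*

*Proof.* Define $\ell_t(i)=\mathbf 1[p_t(i)>\tau_t(i)]$ recursively. This is possible because $p_t$ depends only on earlier losses. No realized choice of the learner is used.

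For the analysis, draw an independent $\kappa$ with $\Pr[\kappa=k]=2^{-k}$ for $k\ge1$, and replace all losses after epoch $\kappa$ by zero. Draw $i^*$ from $\nu_{\kappa,n}$ if $\kappa\le K$, and from $\nu_0$ otherwise.

Let $t$ lie in block $(k,s)$. Condition on $\kappa\ge k$ and on the copies up to that block. The learner's law is still $p_t$, by causality. The law of $i^*$ is $\tau_t$, because $\kappa=k$ has conditional probability $1/2$ and later copies have mean $\nu_0$. The regret against $i^*$ in round $t$ thus has conditional mean $\langle p_t-\tau_t,\ell_t\rangle=\mathrm{TV}(p_t,\tau_t)$.

Finally, $\Pr[\kappa\ge k]\ge2^{1-K}$, and the total expected regret is at most $R$. □

We will use the following *stopped walk*. Let $n$ be a perfect square, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Start at $w_0=0$ and add $\sigma_s/(2\sqrt n)$ in step $s$, stopping on reaching $\pm1$. By Kolmogorov's inequality, the walk stops with probability at most $1/4$. By the martingale property,

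$$\mathbb E[w_s\sigma_u]\ge\frac3{8\sqrt n}\quad(u\le s),\qquad\mathbb E[w_s\sigma_u]=0\quad(u>s). \tag{4}$$

**Theorem 2.** *Let $N\ge2$ and $\sqrt{T\ln N}\le R\le T/640$. Every learner with $R_{\mathsf H}\le R$ has $\mathrm{Info}(\mathsf H)=\Omega(\lambda\ln N\,(\ln N+\lambda^2))$, where $\lambda=\ln(T/R)$.*

*Proof.* We apply Lemma 9 to two martingales. In each case, $\boldsymbol i$ depends on the underlying randomness only through $\ell$. So it suffices to bound the information that $\boldsymbol i$ carries about that randomness.

**Part 1: the term $\lambda^3\ln N$.** Let $m=\lfloor\log_2N\rfloor$ and $n=4^K$. Then $Kn\le8^K\le T$. Label $2^m$ of the experts by $\{\pm1\}^m$, and label the others by the zero vector. Run $m$ independent stopped walks, and let $\nu_s$ be the product law whose coordinate means are their positions after step $s$. This is a martingale, and its mean is uniform on the cube.

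Fix an epoch $k$ and a coordinate $c$. Let $\sigma_{k,c},w_{k,c}\in\mathbb R^n$ be the corresponding signs and walk. Let $X_{k,c}\in[-1,1]^n$ list the block averages of coordinate $c$ of the chosen labels. Under the target, this coordinate has mean $w_{k,c,s}/2$. Lemma 9 therefore gives

$$\sum_{k,c}\mathbb E\big\|\mathbb E[X_{k,c}\mid\sigma]-\tfrac12w_{k,c}\big\|_1\le\frac{2^KmR}b\le\frac{2Km\,8^KR}T\le\frac{Km}{40}. \tag{5}$$

Let $G_{su}=1/(\pi(s-u))$ for $s\ne u$, and $G_{ss}=0$. Hilbert's inequality states that the operator norm of $G$ is at most 1 (Hardy et al., 1952). By (4),

$$\mathbb E\big[\tfrac12w_{k,c}^{\top}G\sigma_{k,c}\big]\ge\frac3{16\pi\sqrt n}\sum_{d=1}^{n-1}\frac{n-d}d\ge\frac{3\sqrt n}{16\pi}\Big(\ln n-\frac12\Big)\ge\frac{K\sqrt n}{20}.$$

Since $\|G\sigma_{k,c}\|_\infty\le\sqrt n$, inequality (5) yields

$$\mathbb E\sum_{k,c}X_{k,c}^{\top}G\sigma_{k,c}\ge\frac{K^2m\sqrt n}{20}-\frac{Km\sqrt n}{40}\ge\frac{K^2m\sqrt n}{40}.$$

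Also $\sum_{k,c}\|G^{\top}X_{k,c}\|_2^2\le Kmn$. Lemma 3 gives $I(\sigma;\boldsymbol i)\ge K^3m/3200$.

**Part 2: the term $\lambda\ln^2N$.** Let $n=\lfloor\log_4N\rfloor$. If $n\le4$, Part 1 suffices, so assume $n\ge5$. Here $Kn\le(T/R)(R^2/T)\le T$.

Order $4^n$ fixed experts uniformly at random. For $s\le n$, let $S_s$ consist of the first $4^{n-s}$, and put $S_{n+1}=\emptyset$. The uniform laws $\nu_s$ on $S_s$ form a martingale in their own filtration. The layers $D_s=S_s\setminus S_{s+1}$ are disjoint, and the target in block $s$ gives $D_s$ mass at least $3/8$.

Let $U_{k,s}$ be the expert chosen in an independent, uniformly random round of block $(k,s)$. Put

$$f=\ln2\sum_{k,s}s\,\mathbf 1[U_{k,s}\in D_{k,s}].$$

By Lemma 9,

$$\mathbb Ef\ge\ln2\,\Big(\frac{3Kn^2}{16}-\frac{n2^{K-1}R}b\Big)\ge\ln2\,\Big(\frac3{16}-\frac1{80}\Big)Kn^2\ge0.12Kn^2.$$

Now fix the $U_{k,s}$ and draw the orders independently of them. Consider one epoch and a set $E\subseteq[n]$. The events $U_{k,s}\in D_{k,s}$ for $s\in E$ can all hold only if these experts are distinct. In that case their joint probability is at most

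$$\prod_{s\in E}\frac{|D_s|}{4^n-n}\le\prod_{s\in E}2\cdot4^{-s}.$$

Expand $e^f$ as the product of the factors $1+(2^s-1)\mathbf 1[U_{k,s}\in D_{k,s}]$. Its mean is at most $\prod_s(1+2^{1-s})^K\le e^{2K}$. By (2) and data processing, the information is at least $K(0.12n^2-2)\ge Kn^2/25$.

The larger of the two bounds proves the theorem. □

### 6.2. The Optimal Leakage

**Theorem 3.** *Let $N\ge2$, $\sqrt{T\ln N}\le R\le T/640$ and $\lambda=\ln(T/R)$. Among learners with expected regret at most $R$ against oblivious environments, the infima of $\mathrm{Leak}$ and of $\mathrm{Info}$ are both*

$$\Theta\big(\lambda\ln N\,(\ln N+\lambda^2)\big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, group the rounds into $T'=\lceil T/b\rceil$ batches of length at most

$$b=\max\{1,\lfloor R^2/(4T\ln N)\rfloor\}.$$

Apply Theorem 1 to the batch losses divided by $b$, with $\delta=R/(4T)$, and repeat each choice throughout its batch.

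If $b=1$, the regret is at most $R/\sqrt2+R/4\le R$. Otherwise $T'\le2T/b$, so the regret is at most $\sqrt{bT\ln N}+2\delta T\le R$. In both cases $T'\le16(T/R)^2\ln N$. Hence $\ln^2T'=O(\lambda^2+\ln N)$. Since $\ln(1/\delta)=O(\lambda)$, Theorem 1 gives the claimed leakage. □

For two experts, for example, the optimal leakage is $\Theta(\ln^3T)$ for every regret target between $\sqrt T$ and $T^{0.99}$, once $T$ is large.

### 6.3. Adaptive Environments

An adaptive environment can respond to the conditional law of each choice given the earlier ones. The freedom to couple the spins then no longer gives small leakage.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $N\ge2$ and $R\ge\sqrt{T\ln N}$. Every learner with regret at most $R$ against all adaptive environments has*

$$\mathrm{Leak}(\mathsf H)\ge c\min\{(T/R)^2,\sqrt T\}-1.$$

The proof is given in the Appendix. The theorem applies to exponential weighting with fresh samples whenever the chosen expert is visible, however securely the samples are computed.

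## 7. Conclusion

We determined, up to universal constants, how much a learner's choices must reveal about the losses, for expected regret between $\sqrt{T\ln N}$ and $T/640$ against oblivious environments. The regret bound of exponential weighting, plus 1, is compatible with polylogarithmic leakage, and this leakage bound withstands adaptive probing. Near-optimal regret against adaptive environments forces polynomial leakage.

Two questions remain open. The first is whether a polynomial-time learner can attain polylogarithmic leakage, which would permit an efficient secure implementation in the private information model of Sakuma and Arai. The second is the optimal leakage when the regret bound must hold with high probability.

## Appendix: Proof of Theorem 4

Let $L=\mathrm{Leak}(\mathsf H)$, take $Q$ as in (1), and put

$$\epsilon=\frac{2R+\sqrt{2LT}}T,\qquad n=\Big\lfloor\frac1{64\epsilon}\Big\rfloor^2.$$

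The assumption on $R$ gives $n\le T$. We show that $L\ge n/32$, which is trivial if $n=0$.

Use $n$ blocks of length $b=\lfloor T/n\rfloor$, with zero losses afterward. Draw one stopped walk $w$ with signs $\sigma$. Let $z(1)=1$, and let $z(i)=-1$ for all other experts. Let $\bar z_t$ be the mean of $z(i_t)$ given the earlier choices and losses. In block $s$, the environment plays

$$\ell_t(i)=\tfrac12\big(1-\operatorname{sign}(w_s-\bar z_t)\,z(i)\big).$$

For each fixed $\sigma$, this is an adaptive environment.

Given $\sigma$, draw $i^*\in\{1,2\}$ independently of the play, so that $z(i^*)$ has mean $w_n$. The play through block $s$ is independent of the later signs. By the martingale property, the expected regret against $i^*$ in round $t$ is $\frac12\mathbb E|w_s-\bar z_t|$. Therefore

$$\sum_s\sum_{t\in\text{block }s}\mathbb E|w_s-\bar z_t|\le2R.$$

Let $\hat z_t$ be the mean of $z(i_t)$ under $Q$ given the earlier choices. By Lemma 1, the law of $\boldsymbol i$ given $\sigma$ has divergence at most $L$ from $Q$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give

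$$\sum_t\mathbb E|\bar z_t-\hat z_t|\le\sqrt{2LT}.$$

Let $\hat w_s$ be the average of $\hat z_t$ over block $s$, with $\hat w_0=0$. These averages are functions of $\boldsymbol i$ alone, and

$$\sum_s\mathbb E|\hat w_s-w_s|\le\epsilon T/b\le2n\epsilon.$$

Guess $\hat\sigma_s=\operatorname{sign}(\hat w_s-\hat w_{s-1})$, breaking ties arbitrarily. A wrong guess requires either that the walk has stopped, or that

$$|\hat w_s-w_s|+|\hat w_{s-1}-w_{s-1}|\ge\frac1{2\sqrt n}.$$

By Markov's inequality, the expected number of wrong guesses is at most $n/4+8n^{3/2}\epsilon\le3n/8$. Thus $\mathbb E\langle\hat\sigma,\sigma\rangle\ge n/4$. Lemmas 1 and 3 give $L\ge I(\sigma;\boldsymbol i)\ge n/32$.

It follows that $L+1=\Omega(\epsilon^{-2})$. Since $\epsilon^2\le8(R/T)^2+4L/T$, either $L+1=\Omega((T/R)^2)$ or $L(L+1)=\Omega(T)$. This proves the theorem. □
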